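# The Price of Time: Two-Way Reductions between Longitudinal and One-Shot Tasks under Non-Interactive Local Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ohrimenko, Wirth and Wu showed how to follow the frequency of a bit over $d$ periods under $\varepsilon$-local differential privacy, when each user's bit changes at most $k$ times. We ask what it costs to follow an arbitrary statistic. We consider online, non-interactive protocols with $\varepsilon\le1$. Users toss independent coins, and their trajectories over a finite domain are drawn independently from an unknown population.

The answer is governed by $\varepsilon_*=\varepsilon/(\sqrt k\log(2d/k))$. Any one-shot protocol whose budget is a small constant times $\varepsilon_*$ can be run at all $d$ periods with total budget $\varepsilon$, keeping its users and its guarantee at each period. Our main result is a converse that holds for each task separately. Any tracking protocol with budget $\varepsilon$ and $n$ users yields a one-shot protocol with budget $\varepsilon_*$ and $O_\gamma(n)$ users. The resulting protocol uses shared coins, answers for a distribution within total variation distance $\gamma$, and has failure probability larger by at most $\gamma$.

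The two reductions determine the sample complexity of tracking, up to a constant, whenever these relaxations affect the one-shot complexity by only a constant. For example, tracking the frequencies of $m$ items to a small error $\alpha$ at all periods, with probability $9/10$, takes $\Theta(k\log^2(2d/k)\log(md)/(\alpha\varepsilon)^2)$ users.

## 1 Introduction

In the local model of differential privacy (LDP), users randomize their data before an untrusted server sees it. The number of users needed for a single computation is known for many tasks. Deployed systems, however, repeat their computations while the data evolves.

Erlingsson et al. [12] modeled this by bounding the number $k$ of changes in each user's data. For Boolean counts, Ohrimenko, Wirth and Wu [20] achieved error $O(\varepsilon^{-1}\log d\sqrt{kn\log(d/\beta)})$ with failure probability $\beta$, using their randomizer *FutureRand*. This is within a logarithmic factor of the lower bound of Zhou et al. [22]. They also noted that the method extends to larger domains. Behind these results lies a general question.

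> **Research Question:** Given the one-shot cost of a task, what is the cost of tracking it? Is there one overhead for all tasks, or can some tasks be tracked more cheaply than by a generic conversion?

A lower bound for bits does not answer this. It leaves open whether the cost of time is *added* to the cost of a hard task or *multiplies* it.

**Our Contributions.** We show that it multiplies. As in [20], protocols are online and non-interactive, users toss independent coins, and $\varepsilon\le1$. Trajectories are sampled independently from a population. Put
$$h=\log_2(2d/k),\qquad \varepsilon_*=\frac{\varepsilon}{\sqrt k\,h}.$$
Let $N$ be the number of users needed to track a task $T$ with failure probability $\beta$ at each period. Theorem 4.1 shows, for every task and an absolute constant $c>0$, that
$$\Omega_\gamma\big(S^{\rm sh}(T^\gamma,c\varepsilon_*,\beta+\gamma)\big)\ \le\ N\ \le\ S(T,c\varepsilon_*,\beta).$$
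Here $S$ and $S^{\rm sh}$ are the one-shot sample complexities without and with shared coins. The task $T^\gamma$ accepts any answer that is correct for a distribution within distance $\gamma$. The task need not be linear, or even an estimation problem.

The converse has two components.

- **An embedding.** Users adopt their one-shot inputs gradually, on a harmonic schedule. This turns any tracker into channels carrying only $O_\gamma(n\varepsilon_*^2)$ total $\chi^2$-information.
- **A simulator.** Any channels with bounded densities and total $\chi^2$-information $V$ can be simulated, to any fixed accuracy, by $O(V)$ purely private users with shared coins. No logarithm is lost. This matters because the overhead being measured is itself partly logarithmic.

Known one-shot bounds now give tight longitudinal ones. For a small error $\alpha$ and failure probability $1/10$ at each period, each task below needs $\Theta(kh^2s/(\alpha\varepsilon)^2)$ users.

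| Task | Domain | Error norm | $s$ |
|---|---|---|---|
| Frequencies | $[m]$ | $\ell_\infty$ | $\log m$ |
| Euclidean mean | $\{\pm1/\sqrt m\}^m$ | $\ell_2$ | $m$ |
| One-way marginals | $\{0,1\}^m$ | $\ell_\infty$ | $m\log m$ |
| Distribution | $[m]$ | $\ell_1$ | $m^2$ |

For correctness at all periods together, $s$ becomes $s+\log d$. We prove this for the first two rows in general, and for the other two when $k$ and $\alpha$ are constants.

The converse has limits. It is false without the relaxation from $T$ to $T^\gamma$ (Appendix A), and false for trackers with server feedback (Remark 6.3). We do not prove it for trackers with shared coins. Finally, our two bounds differ for tasks where shared coins help in one shot, such as uniformity testing [2].

**Organization.** Sections 2 and 3 give definitions and tools. Section 4 proves both reductions, assuming the simulator, which Section 5 constructs. Section 6 derives consequences, and Section 7 discusses earlier work.

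## 2 Problem Definition

Let $\mathcal X$ be a finite domain, and fix any element $o\in\mathcal X$. A *task* $T$ assigns a set $T(P)$ of acceptable answers to each distribution $P$ on $\mathcal X$. Its *relaxation* is
$$T^\gamma(P)=\bigcup_{\mathrm{TV}(P,P')\le\gamma}T(P').$$
All sets and maps are assumed measurable.

A randomizer is *$\varepsilon$-private* if the probability of any output event changes by a factor of at most $e^\varepsilon$ between any two inputs.

**Definition 2.1 (One-Shot Protocol).** Each user holds an independent sample from $P$ and sends one message through an $\varepsilon$-private randomizer. Different users may have different randomizers. The server computes an answer from the messages.

We write $S(T,\varepsilon,\beta)$ for the least number of users with which the answer lies in $T(P)$ with probability at least $1-\beta$, for every $P$. We write $S^{\rm sh}$ when all parties also see shared coins, independent of the data. Privacy must then hold for every value of those coins.

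A *trajectory* is a sequence $(x_1,\dots,x_d)\in\mathcal X^d$ with $x_t\ne x_{t-1}$ for at most $k$ indices $t\ge2$, where $1\le k\le d$. A *population* is a distribution on trajectories, and $P_t$ is its marginal at period $t$.

**Definition 2.2 (Tracker).** Each user holds an independent trajectory from the population. Its message at period $t$ depends only on $x_1,\dots,x_t$ and on its own coins. Its whole message sequence is $\varepsilon$-private as a function of the trajectory. The server's answer at period $t$ depends only on the messages so far and on its own coins.

We write $N(T,\beta)$ for the least number of users such that, for every population and every $t$, the answer at $t$ lies in $T(P_t)$ with probability at least $1-\beta$. We write $N^{\rm all}(T,\beta)$ when all $d$ answers must be acceptable together with that probability.

The dependence of $N$ and $N^{\rm all}$ on $d,k,\varepsilon$ is implicit. Random choices that a single user announces, such as a personal hash function, count as messages and are allowed.

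## 3 Preliminaries

Let $L=1+\lceil\log_2(d/k)\rceil\le2h$. Cut $[d]$ into at most $k$ *blocks* of length $2^{L-1}$, the last possibly shorter. A *dyadic interval of order $j$*, for $0\le j<L$, has the form $(i2^j,(i+1)2^j]$.

The part of $t$'s block up to $t$ is a disjoint union of dyadic intervals of distinct orders. We call this collection $\mathcal C(t)$. Any subinterval of a block is a disjoint union of dyadic intervals with at most two of each order.

**Fact 3.1 (FutureRand [20]).** For $\varepsilon\le1$ there is an online $\varepsilon$-private randomizer for sequences over $\{-1,0,1\}$ with at most $\ell$ non-zero entries. It answers each entry $v$ with a sign of mean $c_{\rm gap}v$, for a known number $c_{\rm gap}=\Omega(\varepsilon/\sqrt\ell)$.

**Fact 3.2 (Hilbert's Inequality [13]).** The matrix $(1/(i+j+1))_{i,j\ge0}$ has operator norm at most $\pi$ on $\ell_2$.

**Fact 3.3 (Orthogonality).** If $F$ is a function of independent variables $\xi_1,\dots,\xi_K$, then $\sum_b\operatorname{Var}(\mathbb E[F\mid\xi_b])\le\operatorname{Var}F$.

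**Fact 3.4 (Shannon–Stam [21]).** Let $w_1,\dots,w_M$ be i.i.d. random vectors with finite second moment and finite differential entropy. The entropy of $M^{-1/2}\sum_iw_i$ is at least that of $w_1$.

We also use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. For any event $A$, data processing gives
$$\mathrm{KL}(\mu\|\nu)\ge\mu(A)\ln\frac1{\nu(A)}-\ln2.\tag{1}$$
We write $H_t=\sum_{i\le t}1/i$.

## 4 Framework

**Theorem 4.1.** There are absolute constants $c,C>0$ such that the following hold for every task $T$, all $1\le k\le d$, all $\varepsilon\in(0,1]$ and all $\beta,\gamma\in(0,1)$.

(a) $N(T,\beta)\le S(T,c\varepsilon_*,\beta)$.

(b) For every $\varepsilon_0\in(0,1]$,
$$S^{\rm sh}(T^\gamma,\varepsilon_0,\beta+\gamma)\le C\gamma^{-9}\,(\varepsilon_*/\varepsilon_0)^2\,N(T,\beta).$$

Taking $\varepsilon_0=c\varepsilon_*$ gives the two-sided bound of the introduction. Taking $\varepsilon_0=\varepsilon$ shows that tracking needs $\Omega_\gamma(kh^2)$ times as many users as the relaxed one-shot task at the same budget.

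### 4.1 Overview

For (a), a very private randomizer can be reduced to a single biased sign. The dyadic scheme of [20] supplies such a sign at every period.

For (b), a one-shot user pretends to hold $o$ and later to switch to its input. If everyone switched at the same moment, a tracker could spend much of its budget just after the switch. We therefore spread the switches over all time scales before a random deadline. A user's messages cannot anticipate its switch, and the user does not know the deadline. Hilbert's inequality turns these two facts into a factor $h^{-2}$ in information. Repeating the opportunity to switch in about $k/2$ segments gives the factor $1/k$.

### 4.2 From One Shot to Tracking

Use Fact 3.1 with $\ell=2k$, and set $a=c_{\rm gap}/(2L)$. Then $a\le1/2$ and $a=\Omega(\varepsilon_*)$. Choose $c\le1$ so that $c\varepsilon_*\le a/3$. Let $\mathcal R$ be a user's one-shot randomizer, and let $p(\cdot\mid x)$ be the density of $\mathcal R(x)$ with respect to $\mathcal R(o)$.

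**Client Side.** The user draws $z,z'$ independently from $\mathcal R(o)$, draws a uniform order $j$, and announces all three. Define
$$g(x)=p(z\mid x)-p(z'\mid x),\qquad |g(x)|\le2\sinh(a/3)\le a.$$
At the end of each dyadic interval $(l,r]$ of order $j$, the user computes
$$\frac{g(x_r)-g(x_l)}{2a}\in[-1,1],$$
reading $g(x_l)$ as $0$ if the interval starts its block. It rounds this number without bias to $\{-1,0,1\}$, keeping zero as zero, and reports the result through FutureRand.

**Server Side.** At period $t$, let $\sigma$ be the user's report on the interval of order $j$ in $\mathcal C(t)$. If there is no such interval, let $\sigma$ be a uniform sign. The server selects $z$ if $\sigma=1$, and $z'$ otherwise. It passes the selected messages to the one-shot server.

*Proof of Theorem 4.1(a).* The triple $(z,z',j)$ is independent of the data. A non-zero entry requires a change or the start of a block, so there are at most $2k$ of them. Privacy follows from Fact 3.1.

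The numbers attached to the intervals of $\mathcal C(t)$ telescope to $g(x_t)/(2a)$. Hence
$$\mathbb E[\sigma\mid z,z']=\frac{c_{\rm gap}}{L}\cdot\frac{g(x_t)}{2a}=g(x_t).$$
By symmetry between the two samples, the selected message has density
$$2\,\mathbb E_{z'}\frac{1+p(z\mid x_t)-p(z'\mid x_t)}2=p(z\mid x_t).$$
The users are independent. So at each period the one-shot server receives messages with exactly the right joint law. ∎

### 4.3 From Tracking to One Shot

Fix a tracker with $n$ users. Set
$$K=\lceil k/2\rceil,\qquad D=\lfloor d/K\rfloor,\qquad\lambda=\gamma/2.$$
Divide the first $KD$ periods into $K$ *segments* of length $D$. Times within a segment are numbered $1,\dots,D$.

**Trajectories.** A user has a state $\xi_b$ in each segment $b$. In state $\varnothing$ it holds $o$ throughout the segment. In state $(\tau,x)$ it holds $o$ before time $\tau$, and $x$ from $\tau$ to the end of the segment. Its value is constant after period $KD$. Every such trajectory has at most $2K-1\le k$ changes.

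**Background.** For values $y_1,\dots,y_K\in\mathcal X$ chosen below, let $\rho_b$ give mass $1-\lambda$ to $\varnothing$ and mass $\lambda/D$ to each $(\tau,y_b)$.

**Harmonic Schedule.** A *deadline* is a pair $(b,t)$ with $b\in[K]$ and $D/2<t\le D$. Its schedule is the distribution
$$w_t(\tau)=\frac1{H_t\,(t-\tau+1)},\qquad1\le\tau\le t.$$
To embed an input $x$, draw $\xi_i\sim\rho_i$ independently for $i<b$. Set $\xi_b=(\tau,x)$ with $\tau\sim w_t$, and set later states to $\varnothing$. The value held at the deadline is always $x$.

Let $Q_u$ be the law of user $u$'s messages on the constant trajectory $o$. Let $p_u^{b,t}(\cdot\mid x)$ be the density, with respect to $Q_u$, of its messages up to the deadline when $x$ is embedded. By privacy these densities lie in $[e^{-\varepsilon},e^\varepsilon]$. Define
$$V_{b,t}(x)=\sum_{u=1}^n\mathbb E_{Q_u}\big(p_u^{b,t}(z\mid x)-p_u^{b,t}(z\mid o)\big)^2.$$

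**Lemma 4.2 (Embedding).** The values $y_1,\dots,y_K$ can be chosen so that, for every $x\in\mathcal X$, the average of $V_{b,t}(x)$ over all deadlines is at most
$$v:=1100\,n\varepsilon_*^2/\lambda.$$

This bounds only a second moment. The channels may still have privacy parameter close to $\varepsilon$, and there are still $n$ of them. The next theorem, proved in Section 5, converts the bound into a saving in users. For a distribution $P$, write $p(z\mid P)=\sum_xP(x)p(z\mid x)$.

**Theorem 4.3 (Simulator).** For $u\in[n]$ and $x\in\mathcal X$, let $p_u(\cdot\mid x)$ be a probability density with respect to a probability measure $Q_u$, with values in $[1/e,e]$. Suppose that
$$\sum_u\mathbb E_{Q_u}\big(p_u(z\mid x)-p_u(z\mid o)\big)^2\le V\quad\text{for every }x.$$
Let $\gamma\in(0,1)$ and $\varepsilon_0\in(0,1]$. There is a one-shot $\varepsilon_0$-private protocol with shared coins and $O(V/(\gamma^6\varepsilon_0^2))$ users with the following property. For every $P$, its output is within total variation distance $\gamma$ of the product law with densities $p_u(\cdot\mid P)$.

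We deduce the converse from these two statements, and then prove the lemma.

*Proof of Theorem 4.1(b).* Draw a uniform deadline $(b,t)$ with shared coins. Call $x$ *exposed* if $V_{b,t}(x)>V:=4v/\gamma^2$. Each $x$ is exposed with probability at most $\gamma^2/4$. So for any $P$, the exposed values have mass at most $\gamma$, except with probability $\gamma/4$.

Let $\psi$ send exposed values to $o$ and fix all other values. Let $P'$ be the image of $P$ under $\psi$. The channels $x\mapsto p_u^{b,t}(\cdot\mid\psi(x))$ satisfy the hypothesis of Theorem 4.3. Run that protocol with accuracy $\gamma/2$, give its output to the tracker's server, and return the answer for the deadline. This takes $O(\gamma^{-9}n\varepsilon_*^2/\varepsilon_0^2)$ users.

Condition on the deadline. The law being simulated is that of the tracker's messages on a fixed population whose marginal at the deadline is $P'$. The answer therefore lies in $T(P')$ with probability at least $1-\beta-\gamma/2$. Whenever the exposed mass is at most $\gamma$, we have $T(P')\subseteq T^\gamma(P)$. The total failure probability is less than $\beta+\gamma$. ∎

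The map $\psi$ depends on the tracker's randomizers. If those depended on shared coins, so would $P'$, and the tracker's guarantee would not apply to it. This is why Definition 2.2 has independent coins.

*Proof of Lemma 4.2.* Let $f_{u,s}(\xi)$ be the density with respect to $Q_u$ of user $u$'s messages through period $s$, given the states $\xi=(\xi_1,\dots,\xi_K)$. As a process in $s$, it is a $Q_u$-martingale with values in $[e^{-\varepsilon},e^\varepsilon]$. It depends only on the first $s$ values of the trajectory.

For $0\le s\le D$ and $s'=(b-1)D+s$, define
$$\Delta^{b,x}_{u,\tau}(s)=\mathbb E_{\xi_{<b}\sim\rho}\big[f_{u,s'}(\xi_{<b},(\tau,x))-f_{u,s'}(\xi_{<b},\varnothing)\big].$$
This is a martingale in $s$, and it vanishes for $s<\tau$. Put
$$E_b(x)=\frac1D\sum_{u}\sum_{\tau=1}^D\mathbb E_{Q_u}\Delta^{b,x}_{u,\tau}(D)^2.$$
The function $E_b$ depends only on $y_1,\dots,y_{b-1}$. Choose $y_b$ to maximize it, successively for $b=1,\dots,K$.

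*The factor $1/k$.* Fix a user $u$ and all its messages. Regard $F=f_{u,d}$ as a function of independent states $\xi_b\sim\rho_b$, and let $G_b=\mathbb E[F\mid\xi_b]$. The range of $F$ gives $\operatorname{Var}F\le\sinh^2\varepsilon\le1.5\varepsilon^2$. A variance is half the mean squared difference of two independent copies, so
$$\operatorname{Var}G_b\ge\frac{\lambda(1-\lambda)}D\sum_\tau\big(G_b(\tau,y_b)-G_b(\varnothing)\big)^2.$$

Now let the messages be drawn from $Q_u$. The conditional expectation of $G_b(\tau,y_b)-G_b(\varnothing)$, given the messages through segment $b$, is $\Delta^{b,y_b}_{u,\tau}(D)$. Jensen's inequality and Fact 3.3, summed over users, give
$$\sum_b\max_xE_b(x)\le3n\varepsilon^2/\lambda.\tag{2}$$

*The factor $1/h^2$.* Fix $u,b,x$ and omit them from $\Delta$. The state $(\tau,o)$ gives the same trajectory as $\varnothing$. Hence
$$H_t\big(p_u^{b,t}(z\mid x)-p_u^{b,t}(z\mid o)\big)=\sum_{\tau\le t}\frac{\Delta_\tau(t)}{t-\tau+1}.$$
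Let $\delta_\tau(s)=\Delta_\tau(s)-\Delta_\tau(s-1)$. Increments at different times are orthogonal, and $\delta_\tau(s)=0$ for $s<\tau$. Therefore
$$
\begin{aligned}
\sum_{t=1}^D\mathbb E\Big(\sum_{\tau\le t}\frac{\Delta_\tau(t)}{t-\tau+1}\Big)^2
&=\sum_{s=1}^D\mathbb E\sum_{t=s}^D\Big(\sum_{\tau\le s}\frac{\delta_\tau(s)}{(t-s)+(s-\tau)+1}\Big)^2\\
&\le\pi^2\sum_s\sum_\tau\mathbb E\,\delta_\tau(s)^2
=\pi^2\sum_\tau\mathbb E\,\Delta_\tau(D)^2,
\end{aligned}
$$
by Fact 3.2. Summing over users gives
$$\sum_{t>D/2}H_t^2\,V_{b,t}(x)\le\pi^2D\,E_b(x).\tag{3}$$

*Conclusion.* Every deadline has $H_t\ge H:=H_{\lfloor D/2\rfloor+1}$, and
$$H\ge\ln\frac{D+3}2\ge\frac12\ln\big(2(D+1)\big)\ge\frac12\ln\frac{2d}k\ge\frac h3.\tag{4}$$
There are at least $KD/2$ deadlines. By (2) and (3), the average of $V_{b,t}(x)$ is at most $6\pi^2n\varepsilon^2/(\lambda KH^2)$. By (4) and $K\ge k/2$, this is at most $v$. ∎

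## 5 Simulator

### 5.1 Overview

We prove Theorem 4.3. Write $\delta_u(z,x)=p_u(z\mid x)-p_u(z\mid o)$.

By convexity and $\mathrm{KL}\le\chi^2$, the target law has divergence at most $eV$ from the product law with densities $p_u(\cdot\mid o)$. If $V\le\gamma^2/2$, the server samples the latter law and needs no users. We may therefore assume $V>\gamma^2/2$.

The construction has three steps.

1. We generate the target law exactly from a single Gaussian measurement of $P$.
2. We bound the sensitivity of that measurement.
3. We obtain the measurement from purely private users.

### 5.2 Exact Sampling from Gaussian Measurements

For $a\in[0,1]$, let
$$F_a(\theta)=\frac{\theta-1}{1+a(\theta-1)}.$$

**Lemma 5.1.** There are an integer-valued random variable $J$ with $\mathbb EJ^4<\infty$ and an absolute constant $C_0$ with the following property. For every $a\in[0,1]$ there is a function $U_a$ with $|U_a|\le C_0$ and
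$$\mathbb E\,U_a(J,\,J\theta+G)=F_a(\theta)\quad\text{for all }\theta\in[1/e,e],$$
where $G$ is an independent standard Gaussian.

*Proof.* Multiply $F_a$ by a fixed smooth cutoff that equals $1$ on $[1/e,e]$ and is supported in $(1/4,3)$. Extend the product with period $2\pi$. Its first six derivatives are bounded uniformly in $a$. So its Fourier coefficients satisfy $|c_j(a)|=O((1+|j|)^{-6})$, uniformly in $a$.

Let $\Pr[J=j]$ be proportional to $(1+|j|)^{-6}$, and define
$$U_a(j,y)=\frac{\sqrt e\,\operatorname{Re}\big(c_j(a)e^{iy}\big)}{\Pr[J=j]}.$$
This function is uniformly bounded. Since $\mathbb Ee^{i(j\theta+G)}=e^{-1/2}e^{ij\theta}$, its mean is the Fourier series evaluated at $\theta$. ∎

Let $B=\lceil2C_0\rceil$. For each $u$, use shared coins to draw $2^B$ independent *candidates* from $Q_u$. For each candidate $z$ and each round $i\in\{0,\dots,B-1\}$, draw an independent copy of $J$. Suppose the server is given all the measurements
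$$J\,p_u(z\mid P)+G,\tag{5}$$
with independent standard Gaussians $G$.

For each $u$, the server runs a knockout tournament with a fixed bracket. When $z$ meets $z'$ in round $i$, it applies $U_{i/B}$ to their round-$i$ measurements and obtains $U$ and $U'$. It keeps $z$ with probability
$$\frac12\Big(1+\frac{U-U'}B\Big)\in[0,1].$$

**Lemma 5.2.** Averaged over the shared coins, the winners are independent and have densities $p_u(\cdot\mid P)$.

*Proof.* Fix $u$ and write $p=p_u(\cdot\mid P)$. We claim that the candidates entering round $i$ are independent with density $q_i=1+(i/B)(p-1)$. This holds for $i=0$.

Assume it holds for $i$. The values of $J$ and $G$ for round $i$ have not been used before. So $\mathbb E[U\mid z]=(p(z)-1)/q_i(z)$, and this function has mean zero under $q_i$. The survivor of a match therefore has density
$$q_i(z)\Big(1+\frac{p(z)-1}{B\,q_i(z)}\Big)=q_{i+1}(z).$$
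Different matches use disjoint randomness, which completes the induction. Finally, $q_B=p$. ∎

### 5.3 Bounding the Sensitivity

Let $r(x)$ be the vector with one coordinate $J\,\delta_u(z,x)$ for each measurement. Put $r(P)=\sum_xP(x)r(x)$. The server knows the offsets $J\,p_u(z\mid o)$. So having the measurements (5) is equivalent to having one sample from $\mathcal N(r(P),I)$.

For fixed $x$, the variable $Z=\|r(x)\|^2$ is a sum of independent contributions, one for each $u$. Each contribution consists of a constant number of terms $J^2\delta_u(z,x)^2$. Since $|\delta_u|\le e$ and $\mathbb EJ^4<\infty$, its first two moments are both $O(\mathbb E\,\delta_u(z,x)^2)$. Thus, for an absolute constant $C_1\ge1$,
$$\mathbb EZ\le C_1V,\qquad\operatorname{Var}Z\le C_1V.$$

Set
$$\eta=\frac{\gamma\varepsilon_0}3,\qquad M=\Big\lceil\frac{4\pi C_1V}{\gamma^4\eta^2}\Big\rceil,\qquad R=\eta\sqrt{2M/\pi}.$$
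Then $R^2\ge8C_1V/\gamma^4$, so $R^2\ge2C_1V$ and $R\ge2/\gamma$. Define $\tilde r(x)=r(x)$ if $\|r(x)\|\le R$, and $\tilde r(x)=0$ otherwise.

**Lemma 5.3.** Averaged over the shared coins, the total variation distance between $\mathcal N(r(P),I)$ and $\mathcal N(\tilde r(P),I)$ is at most $\gamma/2$.

*Proof.* When $Z>R^2$ we have $Z\le2(Z-\mathbb EZ)$, and hence
$$\sqrt Z\le Z^2/R^3\le4(Z-\mathbb EZ)^2/R^3.$$
It follows that $\mathbb E\|r(P)-\tilde r(P)\|\le4C_1V/R^3\le2/R\le\gamma$. The distance between the two Gaussians is at most half the distance between their means. ∎

### 5.4 A Gaussian Measurement from Pure Privacy

There are $M$ users. A user holding $x$ sets $\nu=\tilde r(x)/R$, so that $\|\nu\|\le1$. It sends a vector $w$ whose density with respect to $\mathcal N(0,I)$ is
$$1+\eta\,\|\nu\|\operatorname{sgn}\langle\nu,w\rangle.$$
This is a Gaussian form of the half-space randomizer of [8]. It is $\varepsilon_0$-private because $(1+\eta)/(1-\eta)\le e^{3\eta}$.

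**Lemma 5.4.** For every value of the shared coins, $M^{-1/2}\sum_iw_i$ is within total variation distance $\gamma/2$ of $\mathcal N(\tilde r(P),I)$.

*Proof.* The reports are i.i.d., with mean
$$\mu=\eta\sqrt{2/\pi}\;\tilde r(P)/R=\tilde r(P)/\sqrt M.$$
Their density with respect to $\mathcal N(0,I)$ lies in $[1-\eta,1+\eta]$.

For a random vector $W$, let $\mathcal D(W)$ be its divergence from $\mathcal N(0,I)$. Then
$$\mathcal D(W)=\tfrac12\mathbb E\|W\|^2-\operatorname{ent}(W)+\text{const},$$
where $\operatorname{ent}$ is differential entropy and the constant depends only on the dimension. In particular, $\mathcal D(w_1-\mu)\le\mathcal D(w_1)\le\eta^2$.

The vector $W=M^{-1/2}\sum_i(w_i-\mu)$ has the same second moment as $w_1-\mu$. By Fact 3.4, its entropy is at least as large. So $\mathcal D(W)\le\eta^2$, whatever $M$ and the dimension are. Pinsker's inequality completes the proof. ∎

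*Proof of Theorem 4.3.* The server runs the tournaments with $M^{-1/2}\sum_iw_i$ in place of the sample from $\mathcal N(r(P),I)$. By Lemmas 5.2–5.4, the total error is at most $\gamma$. Since $V>\gamma^2/2$, we have $M=O(V/(\gamma^6\varepsilon_0^2))$. ∎

## 6 Consequences

### 6.1 Correctness at All Periods

A union bound would run the one-shot protocol at failure probability $\beta/d$. For general tasks this is wasteful, because the dependence on $\log d$ can be paid separately.

**Theorem 6.1.** Let $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $\gamma\in(0,1)$.

(a) For every task,
$$N^{\rm all}(T^\gamma,2\beta)\le S\Big(T,c\varepsilon_*,\frac{\beta\gamma}{3k}\Big)+O\Big(\frac{\ln(d/\beta)}{\gamma^2\varepsilon_*^2}\Big).$$

(b) Suppose that $T^\gamma(P^0)\cap T^\gamma(P^1)=\emptyset$ for some $P^0,P^1$, and that $d$ is sufficiently large in terms of $\gamma$. Then
$$N^{\rm all}(T,\beta)=\Omega_\gamma\Big(\frac{S^{\rm sh}(T^\gamma,1,\beta+\gamma)+\ln(d/\beta)}{\varepsilon_*^2}\Big).$$

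*Proof of (a).* Run the tracker of Section 4.2 together with a second group of users. Each user in the second group announces a uniform order. Through FutureRand, it reports whether its value changed in each dyadic interval of that order.

For $s<t$ in one block, let $\Gamma(s,t)$ be the sum, over the dyadic pieces of $(s,t]$, of the probability of a change in the piece. Then
$$\mathrm{TV}(P_s,P_t)\le\Gamma(s,t)\le\mathbb E[\text{number of changes in }(s,t]].$$
Each user in the second group gives an unbiased estimate of $\Gamma(s,t)$ that is bounded by $O(1/\varepsilon_*)$. By Hoeffding's inequality, the stated number of extra users estimates all these quantities within $\gamma/4$, with probability at least $1-\beta$.

The server computes a new answer at the start of each block. It also does so whenever the estimate of $\Gamma$ since its last computation exceeds $3\gamma/4$. Otherwise it repeats its answer.

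If the estimates are accurate, a repeated answer refers to a marginal within distance $\gamma$ of the current one. There are also at most $k+2k/\gamma\le3k/\gamma$ computations. Their times are independent of the first group, so a union bound over these times completes the proof. ∎

*Proof of (b).* The first term follows from Theorem 4.1(b).

For the second, let each user privately draw $x^0\sim P^0$ and $x^1\sim P^1$, and hold $x^i$ whenever a Boolean trajectory equals $i$. This defines a tracker on $\{0,1\}$, to which we apply Section 4.3 with $o=0$. Call an answer outside $T^\gamma(P^0)$ an *alarm*. Let $q$ be the current probability of holding $1$. A correct answer is not an alarm when $q\le\gamma$, and is an alarm when $q\ge1-\gamma$.

The *null* population draws every $\xi_b$ from $\rho_b$, so $q\le\lambda$ throughout. The *alternative* for a deadline $(b,t)$ replaces the state $\varnothing$ in segment $b$ by $(\tau,1)$ with $\tau\sim w_t$. At its deadline, $q\ge1-\lambda$.

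Let $W=\lceil De^{-\lambda H}\rceil$. Since $H\le1+\ln D$, we have $W\le4De^{-\lambda H}$. At a time $s\le t-W$ of segment $b$, the alternative has
$$q\le\lambda+\frac{H_t-H_{t-s}}{H_t}\le\lambda+\frac{\ln(D/W)}H\le\gamma.$$

Let $A_{b,t}$ be the event that the first alarm occurs in segment $b$ at a time in $(t-W,t]$. It has probability at least $1/2$ under its alternative. Under the null, the probabilities of all the events $A_{b,t}$ sum to at most $\beta W$. By (4), their average is at most $8\beta e^{-\lambda H}/K\le8\beta d^{-\lambda/2}$.

By Lemma 4.2 and Markov's inequality, some deadline has $V_{b,t}(1)\le3v$ and null probability of $A_{b,t}$ at most $24\beta d^{-\lambda/2}$. For each user, the two message densities up to this deadline differ by
$$(1-\lambda)\big(p_u^{b,t}(\cdot\mid1)-p_u^{b,t}(\cdot\mid0)\big),$$
and the null density is at least $1/e$. The divergence of the alternative from the null is therefore at most $3ev$. Now (1) gives
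$$3ev\ge\tfrac12\ln\frac{d^{\lambda/2}}{24\beta}-\ln2,$$
and hence $n\varepsilon_*^2=\Omega_\gamma(\ln(d/\beta))$. ∎

### 6.2 Concrete Tasks

We use the following known one-shot bounds for the four tasks in the introduction [2, 5, 8]. Let $m\ge2$ and $\varepsilon\le1$, and let $\alpha$ be below an absolute constant. At any constant failure probability of at most $1/5$, the complexity is $\Theta(s/(\alpha\varepsilon)^2)$, with or without shared coins. For frequencies and the Euclidean mean, the standard estimators are sub-Gaussian. They achieve failure probability $\beta$ with $O((s+\log(1/\beta))/(\alpha\varepsilon)^2)$ users.

**Corollary 6.2.** There is an absolute $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, $\varepsilon\le1$, $m\ge2$ and $1\le k\le d$, each of the four tasks satisfies
$$N(T,1/10)=\Theta\Big(\frac{kh^2\,s}{\alpha^2\varepsilon^2}\Big).$$
For frequencies and the Euclidean mean,
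$$N^{\rm all}(T,1/10)=\Theta\Big(\frac{kh^2\,(s+\log d)}{\alpha^2\varepsilon^2}\Big).$$
The second formula also holds for the other two tasks when $k$ and $\alpha$ are constants.

*Proof.* The upper bounds in the two displays follow from Theorem 4.1(a), with a union bound over periods for the second. The upper bound in the last claim follows from Theorem 6.1(a) with accuracy $\alpha/2$, $\gamma=\alpha/4$ and $\beta=1/20$.

For the lower bounds, note that each task estimates the mean of a vector of norm at most $1$. Let $\kappa=\alpha/\alpha_0$. Given a tracker, let each user run it on its true trajectory with probability $\kappa$, and on the constant trajectory $o$ otherwise. The new likelihood ratios are at most $\min\{e^\varepsilon,\,1+\kappa e^\varepsilon(e^\varepsilon-1)\}$. So the new budget is at most $\min\{\varepsilon,5\kappa\varepsilon\}$.

Subtracting the known contribution of $o$ and dividing by $\kappa$ gives a tracker with error $\alpha_0$. Apply Theorems 4.1(b) and 6.1(b) to it, with $\varepsilon_0=1$ and $\gamma=\alpha_0\le1/10$. The relaxed task has error at most $3\alpha_0$, so its one-shot complexity is $\Omega(s)$. Two suitable point masses satisfy the disjointness condition. For bounded $d$, the term $\log d$ is absorbed by $s$. ∎

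**Remark 6.3 (Feedback).** Suppose the server may announce the computation times found in Theorem 6.1(a). A fresh group can then run the one-shot protocol at each of them with the full budget $\varepsilon$. The first term becomes $(3k/\gamma)\,S(T,\varepsilon,\beta\gamma/(3k))$, with no factor $h^2$. For frequencies with constant $k$, $\alpha$ and $\varepsilon$, this uses $O(\log m+\log^3d)$ users. So non-interactivity is necessary in Theorem 4.1(b).

## 7 Related Works

**Central Model.** Dyadic aggregation is due to Dwork et al. [9] and Chan et al. [6]. The former paper also gives a generic conversion of one-shot algorithms for slowly varying functions. Recomputing only after enough data has changed follows [9, 10].

Jain et al. [16] prove lower bounds for particular tasks by embedding batch problems in streams. Cohen et al. [7] use the time of the first alarm in an online lower bound, as we do in Theorem 6.1(b). Tight bounds for central counting were recently obtained in [4, 14], and factorizations for streams with few changes are studied in [3]. These results assume a trusted curator.

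**Local Model.** The problem comes from [12]. Section 4.2 uses the protocol of [20] as its engine, adding block restarts and a reduction to one sign. Joseph et al. [17] study an interactive setting in which groups of users share a changing distribution.

Edmonds, Nikolov and Ullman [11] characterize non-interactive linear query release by a factorization norm, up to logarithmic factors. Their $\Omega(\log^2d)$ bound for thresholds applies to a bit that changes once, and is the closest earlier lower bound. Aamand et al. [1] transfer it to medians. The characterization in [11] leaves a gap logarithmic in the number of queries, so it does not detect the factor $\log m$ for frequencies. It is also specific to linear queries and agnostic learning. We know of no earlier reduction from one-shot LDP to tracking that recovers the overhead for an arbitrary task.

**Simulation.** Generic compression and purification of local randomizers appear in [5] and [23]. Those transformations do not reduce the number of users, whereas Theorem 4.3 reduces it to the total $\chi^2$-information.

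Several of our ingredients are classical. The Hilbert matrix is the standard witness for the logarithmic cost of triangular truncation [19]. Lemma 5.1 is a Gaussian relative of Bernoulli factories [15, 18]. Reweighting a distribution through pairwise matches is used for watermarking in [24]. The entropy argument in Lemma 5.4 is the familiar one from entropic central limit theorems.

## A The Relaxation Is Necessary

We show that Theorem 4.1(b) fails if $T^\gamma$ is replaced by $T$. Let $k=\varepsilon=1$, $m=d^4$ and $\mathcal X=[d]\times[m]$. If $P$ is uniform on a set $\{(j,a_j):j\in[d]\}$, the acceptable answers are the points of that set. For any other $P$, every answer is acceptable.

**Tracking needs $O(d^2\log d)$ users.** Each user announces a uniformly random sign function on $\mathcal X$. At period $t$, it gives FutureRand the sign of its value if the first coordinate of that value is $t$, and gives $0$ otherwise. At most two entries are non-zero.

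Correlating the reports with the sign functions gives bounded unbiased estimates of $P_t(t,a)$ for every $a$. With $O(d^2\log d)$ users, all of them are within $1/(3d)$ with probability $9/10$. This identifies $(t,a_t)$.

**One shot needs $\Omega(d^2\log d)$ users.** Draw the $a_j$ independently and uniformly. Fix $j$, the shared coins, and all $a_i$ with $i\ne j$. Compare $P$ with the distribution in which $a_j$ is replaced by $1$.

Each user's likelihood ratio is $1\pm O(1/d)$ and has mean $1$. So the joint ratio has second moment $e^{O(n/d^2)}$. Under the comparison distribution, the answer equals $(j,a_j)$ with probability at most $1/m$. By Cauchy–Schwarz and a sum over $j$, the true success probability is at most $d\,e^{O(n/d^2)}/\sqrt m$. Success probability $1/2$ therefore requires $n=\Omega(d^2\log d)$.

For this task, tracking costs only a constant factor more than one shot, although $kh^2$ grows with $d$.
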